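# Tight Limits of Color-First Reductions for Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the reduction of Anava, Avigdor-Elgrabli and Gamzu from chromatic to ordinary correlation clustering. It commits every node to a color by a plurality vote and then calls an α-approximation algorithm as a black box. Its authors proved a guarantee of 3α + 2. We ask how much a better choice of colors can achieve.

For complete graphs, the answer is α + 1. No coloring rule has a better guarantee, whatever its running time, and a linear-time rule based on repeated voting comes arbitrarily close to it.

For general weighted graphs, we determine the optimal guarantee of local coloring rules with shared randomness. It is max{α, 1 + α/2} for two colors and max{α, (α + 4)/3} for three or more. Constantly many rounds approach these values, and Ω(log |V|) rounds are needed to beat them. Under the Unique Games Conjecture and NP ≠ RP, the lower bound of 1 + α/2 extends to all polynomial-time rules.

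We also show that the algorithms Reduce-and-Cluster and Deep-Cluster have approximation ratio exactly 4 on complete graphs. The best previous bound for the former was 5, and the latter was introduced as a heuristic.

## Keywords

Approximation algorithms; Clustering; Edge-labeled graphs; Local algorithms; Lower bounds

## 1. INTRODUCTION

In *correlation clustering* [6], pairs of objects are marked as similar or dissimilar, and one seeks a partition that contradicts as few marks as possible. *Chromatic correlation clustering* [7] gives each similarity a type, or color, and asks for a color for each cluster as well. A solution thus makes two kinds of decisions: which type describes each object, and which objects of the same type belong together.

Anava, Avigdor-Elgrabli and Gamzu [2] obtained the first constant approximation for the chromatic problem by separating these decisions. Each node adopts its most frequent color, the edges that conflict with these choices are given up, and the rest is passed to an algorithm for the uncolored problem. The first step is cheap and local, and the second can use any available solver, including an exact one.

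In this paper, we determine the price of this separation. The analysis in [2] turns an α-approximation into a (3α + 2)-approximation. The loss could come from the analysis, from the plurality vote, or from committing to colors before clustering. We quantify all three.

### 1.1 Problem definition

An instance is a graph $G=(V,E)$ with a coloring $\chi:E\to L\cup\{\lambda\}$, where $|L|\ge2$. Edges of color $\lambda$ are *negative*, and the others form the set $E^+$ of *positive* edges. A solution partitions $V$ into clusters and gives each cluster a color from $L$. It satisfies a negative edge if it separates the endpoints. It satisfies a positive edge if the edge lies inside a cluster of its own color. The cost is the weight of the violated edges, and $\mathrm{OPT}_\chi$ is the minimum cost. In the *complete setting*, $G$ is complete and unweighted. In the *general setting*, $G$ is arbitrary and has weights $w_e>0$.

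A *color-first reduction* has two steps.

1. A possibly randomized *coloring rule* selects $\kappa:V\to L\cup\{\perp\}$, where $\perp$ acts as a color that appears on no edge. A positive edge $uv$ is *kept* if $\kappa(u)=\kappa(v)=\chi(uv)$, and is *dropped* otherwise. The kept edges and the negative edges form an uncolored instance $G'$. In the complete setting, dropped edges become negative edges of $G'$, as in [2]. In the general setting, they are deleted.

2. A *solver* returns a clustering of $G'$ of cost $\mathrm{ALG}_1\le\alpha\cdot\mathrm{OPT}_1$, where $\mathrm{OPT}_1$ is the optimum of $G'$ and $\alpha\ge1$. We assume that each cluster lies within a connected component of the kept edges, since splitting along these components never raises the cost. Each non-singleton cluster receives the common color of its nodes.

Let $\mathrm{ALG}_\chi$ be the cost of the result in $G$, and let $D$ be the weight of the dropped edges. Every dropped edge is violated, so

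$$\mathrm{ALG}_\chi\le D+\mathrm{ALG}_1 . \tag{1}$$

Equality holds in the general setting. It also holds in the complete setting if no dropped edge lies inside a cluster.

The *guarantee* of a rule is the least $g$ such that $\mathbb E[\mathrm{ALG}_\chi]\le g\cdot\mathrm{OPT}_\chi$ for every instance and every α-approximate solver. The rule may depend on α.

A rule is *$r$-local* if $\kappa(v)$ is determined by $|V|$, a random string shared by all nodes, and the subgraph induced by the nodes within distance $r$ of $v$. This subgraph includes colors, weights and distinct node identifiers. Distances are measured along both positive and negative edges, and computation is unrestricted. The plurality rule is 1-local.

### 1.2 Our results

- **Complete graphs.** For every α ≥ 1, every coloring rule has guarantee at least α + 1 (Theorem 3.2). A randomized linear-time rule has guarantee $(1+\varepsilon)(\alpha+1)$ for any fixed $\varepsilon>0$ (Theorem 2.5). The guarantee of the plurality rule is exactly α + 2. The algorithms Reduce-and-Cluster and Deep-Cluster of [2] have approximation ratio exactly 4 (Theorems 2.7 and 3.3).

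- **General graphs, local rules.** Let $\ell=\min\{|L|,3\}$ and
$$\gamma(\alpha)=\max\Big\{\alpha,\;2-\frac{2-\alpha}{\ell}\Big\}.$$
A linear-time $O(\varepsilon^{-4})$-local rule has guarantee $(1+\varepsilon)\gamma(\alpha)$ (Theorem 2.5). A guarantee of $\gamma(\alpha)-\varepsilon$ requires radius $\Omega(\log|V|)$ (Theorems 3.2 and 3.7). With an exact solver, the price of choosing colors locally is therefore 3/2 for two colors and 5/3 for three or more.

- **General graphs, polynomial-time rules.** Assume the Unique Games Conjecture and NP ≠ RP. Then no randomized polynomial-time rule has guarantee below 1 + α/2 (Theorem 3.9), which is tight for two colors. For any number of colors, polynomial-time rules can thus approach the guarantee α if and only if α ≥ 2.

These results concern the reduction, and they do not improve the best approximation ratio known for the problem. They show that on complete graphs, a color-first reduction with an *exact* solver has a worse ratio than the direct algorithm of Lee, Fan and Lee [17].

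### 1.3 Related work

The closest work after [2] is that of Klodt et al. [16]. They lowered the bound for Reduce-and-Cluster from 11 to 5, and showed that the pivot algorithm [1] is a 3-approximation when it ignores colors. The upper bound α + 2 for the plurality rule agrees with theirs at α = 3, and we claim only its tightness as new. We know of no earlier lower bounds for arbitrary coloring rules, and no earlier guarantee for Deep-Cluster.

Direct algorithms for complete graphs achieve ratios 4 [2], 2.5 [23], 2.15 [12] and $18/11+\varepsilon$ [17]. Without colors, the cluster LP [9] has recently led to a ratio slightly below 4/3 [5]. On general graphs, the uncolored problem has an $O(\log|V|)$-approximation [11], and constant factors are NP-hard under the Unique Games Conjecture [10]. In that setting, small values of α describe solvers such as integer programming.

Minimizing $D$ alone is the edge-colored clustering problem. An exact solution would give the guarantee α + 1, but the problem is NP-hard for three colors [3]. Veldt [22] rounds its LP within a factor of 4/3, which matches the integrality gap and would give α + 4/3. We get past this by balancing $D$ against the cost left to the solver. Our rounding for general graphs follows Veldt's threshold-and-permutation scheme, and his three-colored triangle underlies Lemma 3.6.

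We also use online gradient ascent [24], no-regret play as a way of solving games [13], the indistinguishability of graphs with the same local structure [4, 18], and Selman's selectivity argument [20].

## 2. ALGORITHMS

In this section, we prove the upper bounds that Section 3 matches. We first develop a voting procedure that reduces the design of a coloring rule to an inequality about a single edge. We then verify this inequality in both settings, and finally revisit the algorithms of [2].

Let $d_c(v)$ be the weight of the edges of color $c\in L$ at $v$, and let $d(v)=\sum_c d_c(v)$. Let $c_v$ be a color maximizing $d_c(v)$, and put $d_{\min}(v)=d(v)-d_{c_v}(v)$.

For the analysis, fix an optimal solution. Let $c^*(v)$ be the color of the cluster of $v$, let $S$ be the set of satisfied positive edges, and let $\mathrm{opt}(v)$ be the weight of the violated positive edges at $v$. As observed in [2],

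$$\mathrm{opt}(v)\ge d_{\min}(v)\qquad\text{and}\qquad\sum_v\mathrm{opt}(v)\le2\,\mathrm{OPT}_\chi .$$

Given $\kappa$, call $v$ *right* if $\kappa(v)=c^*(v)$, and *wrong* otherwise. The *reference clustering* is the optimal solution with every wrong node made a singleton. A kept edge of $S$ has two right endpoints, so it is not cut. Hence every edge of $G'$ that the reference clustering violates belongs to one of three classes:

(a) negative edges of $G$ that the optimal solution violates;

(b) kept edges outside $S$;

(c) in the complete setting only, dropped edges whose endpoints are right and share an optimal cluster. These edges are also outside $S$.

### 2.1 Coloring by repeated voting

Each node $v$ maintains a probability distribution $y_v$ on $L$. A *rounding* maps $y_v$ and shared randomness to $\kappa(v)$, and never selects a color $c\in L$ with $y_v^c=0$. For a positive edge $e=uv$ and $c\in L$, define

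$$p_e^c=\Pr[\kappa(u)=\kappa(v)=c],\qquad m_e^c=\min\{y_u^c,y_v^c\},\qquad p_e=p_e^{\chi(e)} .$$

Fix a target $g\ge\alpha$. Let $\theta=1$ in the complete setting and $\theta=0$ in the general setting, and put

$$b_e=1-g+(\alpha-1)p_e,\qquad
a_e^c=\begin{cases}g-\alpha p_e & c=\chi(e),\\ \theta\alpha\,p_e^c & c\ne\chi(e).\end{cases}$$

Note that $a_e^c\ge0$ and $\sum_c a_e^c\le2g$. We call the rounding *$g$-admissible* if, for all distributions $y_u,y_v$ and every color of $e$,

$$b_e+\sum_{c\in L}a_e^c\,m_e^c\le0 . \tag{2}$$

In the procedure below, a node with an overwhelming majority color keeps it. The other nodes repeatedly collect votes from their edges. An edge casts its votes for a color at the endpoint that currently favors that color less.

**Algorithm 1** Repeated-Vote

**Input:** An instance, a $g$-admissible rounding, and $\varepsilon\in(0,1]$
**Output:** A node coloring $\kappa$

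1. Set $\delta=\varepsilon/6$ and $T=\lceil\delta^{-4}\rceil$. Call $v$ *settled* if $d_{\min}(v)\le\delta\,d(v)$.
2. For every $v$, let $y_{v,1}$ be the distribution concentrated on $c_v$.
3. For $t=1,\dots,T$:
   - Compute the numbers $a_e^c$ from the distributions $y_{v,t}$.
   - For each $e\in E^+$ and each $c$, cast $w_ea_e^c$ votes for $c$ at an endpoint $v$ of $e$ that minimizes $y_{v,t}^c$. Let $r_{v,t}\in\mathbb R^L$ be the vector of votes at $v$.
   - If $v$ is settled, set $y_{v,t+1}=y_{v,t}$. Otherwise, let $y_{v,t+1}$ be the Euclidean projection of $y_{v,t}+\eta_vr_{v,t}$ onto the probability simplex, where $\eta_v=1/(2g\,d(v)\sqrt T)$.
4. Draw one $t\in\{1,\dots,T\}$ uniformly, and round the distributions $y_{v,t}$.

#### 2.1.1 Analysis

We first bound the excess cost of a round by the amount that the nodes regret not having played their optimal colors.

LEMMA 2.1. *For every round $t$,*

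$$\mathbb E[\mathrm{ALG}_\chi\mid t]-g\cdot\mathrm{OPT}_\chi\le\sum_{v\in V}R_{v,t},\qquad\text{where } R_{v,t}=r_{v,t}^{c^*(v)}-\langle r_{v,t},y_{v,t}\rangle .$$

PROOF. We apply (1) and bound $\mathrm{OPT}_1$ by the weight of classes (a)–(c). Class (a) contributes $\alpha-g\le0$ per unit of weight to the left-hand side. Per unit of weight, a positive edge $e=uv$ contributes at most

$$(1-p_e)+(\alpha p_e-g)\,\mathbf 1[e\notin S]+\theta\alpha\sum_{c\ne\chi(e)}p_e^c\,\mathbf 1[c^*(u)=c^*(v)=c].$$

The first two terms equal $b_e+(g-\alpha p_e)\mathbf 1[e\in S]$, and $e\in S$ implies $c^*(u)=c^*(v)=\chi(e)$. The contribution is therefore at most

$$b_e+\sum_ca_e^c\,\mathbf 1[c^*(u)=c^*(v)=c]\;\le\;\sum_ca_e^c\big(\mathbf 1[c^*(u)=c^*(v)=c]-m_e^c\big),$$

where the inequality is (2). If $e$ casts its votes for $c$ at $v$, then $m_e^c=y_{v,t}^c$, and the term of $c$ is at most $a_e^c(\mathbf 1[c^*(v)=c]-y^c_{v,t})$. Multiplying by $w_e$ and grouping the terms by the node that receives the votes proves the lemma. □

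LEMMA 2.2. *Every node $v$ satisfies $\frac1T\sum_tR_{v,t}\le3g\delta\cdot\mathrm{opt}(v)$.*

PROOF. *Case I: $v$ is settled.* If $c^*(v)=c_v$, then $R_{v,t}=0$. Otherwise, the optimal solution violates all edges of color $c_v$ at $v$, so $\mathrm{opt}(v)\ge d(v)/2$. The rounding never gives $v$ the color $c^*(v)$. Hence only edges of that color vote for it at $v$, and

$$R_{v,t}\le g\,d_{\min}(v)\le g\delta\,d(v)\le2g\delta\cdot\mathrm{opt}(v).$$

*Case II: $v$ is not settled.* We follow Zinkevich [24]. Let $y^*$ be the distribution concentrated on $c^*(v)$. Projection does not increase the distance to $y^*$, so

$$\|y_{v,t+1}-y^*\|^2\le\|y_{v,t}-y^*\|^2-2\eta_vR_{v,t}+\eta_v^2\|r_{v,t}\|^2 .$$

We have $\|y_{v,1}-y^*\|^2\le2$ and $\|r_{v,t}\|\le2g\,d(v)$. Summing over $t$ gives

$$\sum_tR_{v,t}\le\frac1{\eta_v}+2\eta_vTg^2d(v)^2=3g\,d(v)\sqrt T .$$

The claim follows since $1/\sqrt T\le\delta^2$ and $\delta\,d(v)<d_{\min}(v)\le\mathrm{opt}(v)$. □

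By the two lemmas, Repeated-Vote has guarantee at most $g+6g\delta=(1+\varepsilon)g$.

### 2.2 Two admissible roundings

We consider a single edge $e=uv$ of color $c$, and abbreviate $p=p_e$ and $m=m_e^c$.

LEMMA 2.3. *The complete setting has an $(\alpha+1)$-admissible rounding.*

PROOF. Every node $v$ ranks the colors by decreasing probability, breaking ties in a fixed order. Let $c_1,c_2$ be its first two colors. Draw a shared uniform $\rho\in[0,1)$. The node selects $c_1$ if $\rho<y_v^{c_1}$, selects $c_2$ if $\rho\ge1-y_v^{c_2}$, and selects $\perp$ otherwise.

Let $B=\sum_{c'\ne c}p_e^{c'}m_e^{c'}$. For $g=\alpha+1$, the left-hand side of (2) equals

$$(m-p)-\alpha\big[(1-p)(1-m)-B\big].$$

The bracket is nonnegative, because $\sum_{c'\ne c}p_e^{c'}\le1-p$ and $m_e^{c'}\le1-m$ for $c'\ne c$. Thus (2) holds whenever $p\ge m$. Moreover, the expression is at most its value at α = 1, which is $B-(1-2m)-pm$. Thus (2) also holds whenever $B\le1-2m$. Up to symmetry, there are three cases.

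- The color $c$ is first at both endpoints, or second at both. Then $p=m$.
- The color $c$ is neither first nor second at $u$. Then $c$ and the second color of $u$ each have probability at least $m$ in $y_u$. So the largest entry of $y_u$ is at most $1-2m$, and $B\le1-2m$.
- The color $c$ is first at $u$ and second at $v$. Then $m\le1/2$. The quantity $B$ is at most the probability that neither endpoint selects $c$, which is $\max\{0,1-y_u^c-y_v^c\}\le1-2m$. □

LEMMA 2.4. *The general setting has a $\gamma(\alpha)$-admissible rounding.*

PROOF. Let $g=\gamma(\alpha)$. The left-hand side of (2) is

$$F=1-g(1-m)-p\big(1-\alpha(1-m)\big).$$

If $p=1$, or if $\alpha(1-m)\ge1$, then $F\le(\alpha-g)(1-m)\le0$. For α ≥ 2, let each node select a color of probability greater than 1/2 if it has one, and $\perp$ otherwise. One of the two conditions then always holds.

For α < 2, put

$$\beta=\frac1\ell,\qquad h=1-\frac\alpha2,\qquad\rho_0=\frac{\beta h}{2(1-\beta)} .$$

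Thus $\rho_0=h/2$ when $\ell=2$, and $\rho_0=h/4\le1/8$ when $\ell=3$. Draw a shared uniform $\rho\in(0,\rho_0)$ and a shared uniform ordering of $L$. The *candidates* of $v$ are the colors whose probability in $y_v$ exceeds $1/2-\rho$. The node selects its earliest candidate, or $\perp$ if it has none.

A node has at most two candidates. So if $m>1/2-\rho$, the endpoints have at most $\ell$ candidates between them, and both select $c$ with probability at least $\beta$. If $m\ge1/2+\rho$, then $c$ is their only candidate.

Write $m=1/2+s$. By the first paragraph, we may assume that $s<\rho_0$ and that $1-\alpha(1-m)=h+\alpha s$ is positive. Substituting $g=2-2\beta h$ gives

$$F=2(1-\beta)s-(p-\beta)(h+\alpha s).$$

If $s\ge0$, then $p-\beta\ge(1-\beta)s/\rho_0$ and $h+\alpha s\ge2\rho_0$, so $F\le0$. If $s<0$, then $\beta-p\le\beta|s|/\rho_0$ and $0<h+\alpha s\le h$, so

$$F\le-2(1-\beta)|s|+\beta h|s|/\rho_0=0 . \qquad\square$$

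We can now state our main upper bound.

THEOREM 2.5. *For every $\alpha\ge1$ and $\varepsilon\in(0,1]$, Repeated-Vote has guarantee at most $(1+\varepsilon)(\alpha+1)$ in the complete setting, and at most $(1+\varepsilon)\gamma(\alpha)$ in the general setting. It is $O(\varepsilon^{-4})$-local and uses $O(\varepsilon^{-4}(|V|+|E^+|))$ arithmetic operations.*

PROOF. The guarantees follow from Lemmas 2.1–2.4. In each round, a node consults only its neighbors, which gives the locality bound.

In both roundings, a node can select at most two colors of $L$. Each edge therefore has $O(1)$ nonzero values $a_e^c$, computable in constant time once these colors are known. Projecting a nonnegative vector of sum at least 1 onto the simplex does not enlarge its support. By induction, the vectors of an unsettled node are supported on the colors of its edges. The projection takes time linear in the size of the support [8]. Finally, colors that appear on no edge can be omitted from the random ordering. □

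### 2.3 The plurality rule revisited

We now take $\kappa(v)=c_v$ in the complete setting. Both algorithms of [2] begin with this rule.

Reduce-and-Cluster (RC) repeatedly picks a uniformly random remaining node of $G'$ as a pivot, and removes the cluster $C$ consisting of the pivot and its remaining positive neighbors.

Deep-Cluster (DC) tries to enlarge $C$ before removing it. It scans the positive neighbors $z\notin C$ of the original members, and adds $z$ if $\Delta_{\rm cur}>\Delta_{\rm inter}+\Delta_{\rm intra}$. Here $\Delta_{\rm cur}$ and $\Delta_{\rm intra}$ count the positive and negative edges from $z$ to the current $C$, and $\Delta_{\rm inter}$ counts its positive edges to the other remaining nodes.

A triangle of $G'$ is *bad* if it has exactly two positive edges. A *cover* assigns values $x_e\ge0$ to the edges so that every bad triangle has total at least 1. For RC, the next lemma is due to Ailon, Charikar and Newman [1].

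LEMMA 2.6. *For every cover $x$, both RC and DC satisfy $\mathbb E[\mathrm{ALG}_1]\le3\sum_ex_e$.*

PROOF. Charge each iteration for the violated edges that it removes. Suppose that $J$ bad triangles remain. In RC, the charge for pivot $v$ is the number of these triangles that contain $v$, and the edge opposite $v$ in each of them is removed. Summed over all pivots, the charge is $3J$ and the removed $x$-value is at least $J$. So the expected charge is at most three times the expected removed value.

In DC, adding a node changes the charge by $\Delta_{\rm inter}+\Delta_{\rm intra}-\Delta_{\rm cur}<0$ and only enlarges the set of removed edges. The same inequality therefore holds. Summing over the iterations proves the lemma. □

THEOREM 2.7. *In the complete setting, the plurality rule has guarantee at most α + 2, and both RC and DC are 4-approximations in expectation.*

PROOF. For $e\in E^+\setminus S$, let $n_e\le2$ count the wrong endpoints $v$ of $e$ with $c_v=\chi(e)$. Every dropped edge of $S$ has a wrong endpoint. A wrong node $v$ meets at most $d_{c_v}(v)$ edges of $S$, and none of its edges of color $c_v$ is in $S$. Hence at most $\sum_en_e$ edges of $S$ are dropped. We charge $n_e$ of them to $e$.

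Now apply (1) with the reference clustering. An edge of class (a) pays α, and an edge of class (b) pays $\alpha+n_e$. An edge of class (c) has $n_e=0$ and pays $1+\alpha$. Any other dropped edge outside $S$ pays $1+n_e\le3$. The optimal solution violates all these edges, which proves the first claim.

For the second claim, put $x_e=1/2$ on the edges of class (b) with two wrong endpoints. Put $x_e=1$ on the remaining edges of classes (a)–(c), and $x_e=0$ elsewhere.

We check that $x$ is a cover. Every bad triangle contains an edge violated by the reference clustering. If this edge has value 1/2, then the node shared by the two positive edges is wrong. Both of them are then in class (b), and their values sum to at least 1.

By Lemma 2.6, we may replace α by $3x_e$ in the payments above. An edge of class (b) pays $3/2+2$ if both endpoints are wrong, and at most $3+1$ otherwise. Every other edge pays at most 4. □

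## 3. LOWER BOUNDS

In this section, we show that all the guarantees of Section 2 are tight. In the complete setting, small explicit instances suffice. In the general setting, we construct instances in which half of the positive edges are decoys. Almost nothing is gained by keeping a decoy, but the rule cannot tell which edges are decoys.

Several proofs use the *worst solver*. It returns a most expensive clustering of $G'$ among those permitted in step 2. A *padding* is a set of positive edges, each of which touches no other positive edge.

LEMMA 3.1. *Suppose that an instance has a padding of total weight $M$, whose edges each weigh at most $\mu$. For every $\kappa$, the worst solver satisfies*

$$D+\mathrm{ALG}_1\ge\min\{M,\;D+\alpha\,\mathrm{OPT}_1-\mu\}.$$

PROOF. Start from an optimal permitted clustering of $G'$. Cut the kept padding edges one by one, as long as the cost remains at most $\alpha\,\mathrm{OPT}_1$. Either every padding edge ends up dropped or cut, or the final cost exceeds $\alpha\,\mathrm{OPT}_1-\mu$. □

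### 3.1 Complete graphs

THEOREM 3.2. *For every α ≥ 1, every coloring rule has guarantee at least α + 1 in the complete setting, and at least α in the general setting.*

PROOF. Take a red clique $K$ on $n$ nodes and one more node $z$. Join $z$ to $b=\lfloor n/(\alpha+1)\rfloor+1$ nodes of $K$ by blue edges, and to the other $a=n-b$ nodes by red edges. A single red cluster shows that $\mathrm{OPT}_\chi\le b$.

If $\kappa$ is not red on all of $K$, then at least $n-1$ edges are dropped. If it is red on $K$ but not on $z$, then $n$ edges are dropped.

Suppose that $\kappa$ is red everywhere. Splitting $K$ costs at least $n-1$, so $\mathrm{OPT}_1=\min\{a,b\}$. Since $a<\alpha b$, the solver may return the clusters $K$ and $\{z\}$, which violate all $n$ edges at $z$. For α = 1 and large $n$, this is the unique optimum of $G'$, so every exact solver returns it.

In all cases, the ratio is at least $(n-1)/b$, which tends to α + 1.

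For the general setting, replace blue by $\lambda$ and take $a=\lfloor\alpha b\rfloor$ and $n=a+b$. If some node is not red, then at least $a$ edges are dropped. Otherwise, the solver may isolate $z$ at cost $a$. The ratio $a/b$ tends to α. □

THEOREM 3.3. *In the complete setting with two colors, the plurality rule has guarantee at least α + 2, and RC and DC have approximation ratio at least 4.*

PROOF. In both constructions, all unspecified pairs are negative.

For the first claim, take a blue $K_{j,j}$. Place each of its nodes in a red clique with $j-1$ new nodes, and add a padding of at least $(\alpha+2)j^2$ edges. Then $\mathrm{OPT}_\chi\le j^2$. The nodes of $K_{j,j}$ vote blue, so $D=2j(j-1)$, and equality holds in (1).

Consider a cluster with $x$ nodes on one side of $K_{j,j}$ and $y$ on the other. Compared with singletons, it saves $xy-\binom x2-\binom y2\le(x+y)/2$. Hence $\mathrm{OPT}_1\ge j^2-j$. Lemma 3.1 gives $\mathrm{ALG}_\chi\ge(\alpha+2)(j^2-j)-1$, and we let $j$ grow.

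For the second claim, take a blue clique $K$ on $n=j^2$ nodes and a disjoint red clique on $j\ge2$ nodes. Join one node $z$ of the red clique to $j$ nodes of $K$ by blue edges. Then $\mathrm{OPT}_\chi\le j$. The node $z$ votes blue, so $D=j-1$, and again equality holds in (1).

Consider the first pivot in $K\cup\{z\}$. If it is $z$, then $j(n-j)$ edges are cut. If it is a positive neighbor of $z$, then $n-j$ negative edges are violated. Otherwise, $j$ edges are cut. DC behaves like RC here, since every node that it scans has $\Delta_{\rm cur}=j$ and $\Delta_{\rm inter}+\Delta_{\rm intra}=n-j\ge j$. Therefore

$$\mathbb E[\mathrm{ALG}_\chi]=j-1+\frac{3j(n-j)}{n+1}=(4-o(1))\,j . \qquad\square$$

### 3.2 Local rules on general graphs

Theorem 3.2 settles the case α ≥ 2, so assume that $1\le\alpha<2$. Fix $\delta>0$ and $d=\lceil4/\delta^2\rceil$. Let $N$ tend to infinity, and put $W=6dN$. We use the colors $0,\dots,\ell-1$.

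**The construction.** Take twelve disjoint sets $V_j$, $j\in\mathbb Z_{12}$, of $N$ nodes each. A *bundle* between two sets consists of $d$ independent uniformly random perfect matchings. Let $\sigma,\tau$ be permutations of $\mathbb Z_{12}$ such that

$$\sigma(j)\equiv\tau(j)\equiv j+1\pmod\ell\qquad\text{for all }j. \tag{3}$$

For every $j$, place a positive bundle of color $j\bmod\ell$ between $V_j$ and $V_{\sigma(j)}$, and a negative bundle between $V_j$ and $V_{\tau(j)}$. Erase all edges that have a parallel edge. Add a padding of $3W$ edges on new nodes, and assign the identifiers $1,\dots,|V|$ by a uniformly random permutation. The graph is unweighted and has maximum degree at most $4d$.

We use three choices of $(\sigma,\tau)$.

- In $G_s$, for $s\in\{0,1\}$, we take $\sigma(j)=j+1$. If $j\equiv s\pmod2$, the positive bundle $j$ is *genuine*, and $\tau(j)=j+7$. Otherwise it is a *decoy*, and $\tau(j)=j+1$.
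- In $G_*$, the permutation $\sigma=\tau$ consists of the $12/\ell$ cycles $(0,\dots,\ell-1)$, $(\ell,\dots,2\ell-1)$, and so on.

In $G_s$, make $V_j\cup V_{j+1}$ a cluster of color $j\bmod\ell$ for every genuine bundle $j$, and make every padding edge a cluster. Only decoy edges are violated, so $\mathrm{OPT}_\chi\le W$. The graph $G_*$ serves only to limit how many edges a local rule can keep.

#### 3.2.1 Analysis

Call an outcome *good* if at most $\sqrt N$ edges were erased and every bundle has $d|X||Y|/N\pm\delta dN$ edges between $X$ and $Y$, for all subsets $X,Y$ of its two sides.

The outcome is good with probability $1-o(1)$. Indeed, the expected number of erased edges is $O(d^2)$. Before erasure, the number of edges between $X$ and $Y$ is a sum of $d$ independent hypergeometric variables. By Hoeffding's bound for sampling without replacement [14, Theorems 1 and 4], it deviates from its mean by more than $\delta dN/2$ with probability at most $2e^{-\delta^2dN/2}\le2e^{-2N}$. There are only $24\cdot4^N$ choices of a bundle and subsets.

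Let $K_{\rm gen}$ and $K_{\rm dec}$ be the numbers of kept genuine and decoy edges.

LEMMA 3.4. *In a good outcome of $G_0$ or $G_1$, every $\kappa$ satisfies $\mathrm{OPT}_1\ge K_{\rm dec}-8\delta W$.*

PROOF. Fix a clustering and a bundle between $V_j$ and $V_{j+1}$. Let $A$ be the bipartite adjacency matrix of the bundle, with $d/N$ subtracted from each entry. Give the clusters independent uniform signs, and let $f(v)$ be the sign of the cluster of $v$.

Splitting both sides by sign shows that $|\sum_{u,v}A_{uv}f(u)f(v)|\le4\delta dN$. The expectation of this sum is the number of edges of the bundle inside clusters, minus

$$\frac dN\sum_C|C\cap V_j|\,|C\cap V_{j+1}| .$$

The subtracted quantity is the same for a decoy bundle and for the negative bundle on the same two sets. So their numbers of edges inside clusters differ by at most $8\delta dN$.

Suppose that $I$ decoy edges lie inside clusters in total. Then at least $K_{\rm dec}-I$ kept edges are cut. As there are six decoy bundles, at least $I-48\delta dN=I-8\delta W$ negative edges are violated. Adding the two bounds proves the lemma. □

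Now fix an $r$-local rule, where $(4d)^{r+3}\le N^{1/3}$.

LEMMA 3.5. *There are numbers $q_0,\dots,q_{\ell-1}$, depending only on the rule, $d$ and $N$, such that in each of $G_0$, $G_1$ and $G_*$, the expected number of kept edges in positive bundle $j$ is $dN(q_{j\bmod\ell}\pm o(1))$.*

PROOF. Fix a matching of the bundle and a node of $V_j$, and let $e$ be their edge before erasure. Expose, in breadth-first order, all edges at nodes within distance $r$ of $e$. At most $N^{1/3}$ edges are exposed, and each reaches a previously seen node with probability $O(N^{-2/3})$. So with probability $1-o(1)$ the exposed edges form a tree, and none of them is erased.

Say that the nodes of $V_i$ have type $i\bmod\ell$. By (3), before erasure a node of type $i$ has $d$ edges of color $i$ to type $i+1$, and $d$ edges of color $i-1$ to type $i-1$. It also has $d$ negative edges in each of these two directions. Thus, up to isomorphism, the colored tree depends only on $j\bmod\ell$.

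The identifiers on the tree are uniformly random and distinct, and $|V|$ is the same in the three graphs. Conditioned on seeing a tree, the probability that $e$ is kept therefore depends only on $j\bmod\ell$. □

Let $q$ be the average of $q_0,\dots,q_{\ell-1}$.

LEMMA 3.6. $q\le1/\ell+\delta+o(1)$.

PROOF. Consider a good outcome of $G_*$ and any $\kappa$. Let $x_j$ be the fraction of $V_j$ that has color $j\bmod\ell$. Positive bundle $j$ has at most $dN\big(x_j(1-x_{\sigma(j)})+\delta\big)$ kept edges.

On a cycle of length two or three, $\sum_jx_j(1-x_{\sigma(j)})\le1$. This holds because the sum is multilinear, and at most one term is nonzero when all $x_j\in\{0,1\}$. So the twelve positive bundles have at most $12dN(1/\ell+\delta)$ kept edges. By Lemma 3.5, the expected number of these edges is $12dN(q\pm o(1))$. □

We are ready for the main result of this subsection.

THEOREM 3.7. *For every $1\le\alpha<2$ and $\varepsilon>0$, there is $c>0$ such that every $(c\log|V|)$-local rule has guarantee at least $\gamma(\alpha)-\varepsilon$ in the general setting. This holds even on unweighted graphs of maximum degree $O(\varepsilon^{-2})$.*

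PROOF. In a good outcome of $G_s$, we have $D\ge2W-\sqrt N-K_{\rm gen}-K_{\rm dec}$. By Lemmas 3.1 and 3.4, the worst solver gives

$$\mathrm{ALG}_\chi\ge2W-K_{\rm gen}+(\alpha-1)K_{\rm dec}-16\delta W-o(W).$$

Here we used that the right-hand side is at most the padding weight $3W$.

Choose $s$ uniformly. Each positive bundle is genuine for one value of $s$ and a decoy for the other. By Lemma 3.5, both $K_{\rm gen}$ and $K_{\rm dec}$ have expectation $(q\pm o(1))W$. Outcomes that are not good affect the estimate by $o(W)$. Lemma 3.6 now gives

$$\frac{\mathbb E[\mathrm{ALG}_\chi]}W\ge2-(2-\alpha)q-16\delta-o(1)\ge\gamma(\alpha)-17\delta-o(1).$$

Some fixed instance with fixed identifiers attains this bound in expectation over the rule, and it has $\mathrm{OPT}_\chi\le W$. Take $\delta=\varepsilon/18$. Since $|V|=O(dN)$, the condition on $r$ holds for $r\le c\log|V|$ when $c$ is small and $N$ is large. □

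### 3.3 Polynomial-time rules on general graphs

A global rule could recognize the decoys above by inspecting connected components. We now hide them computationally. The following result is due to Khot, Kindler, Mossel and O'Donnell [15], using [19].

*Assume the Unique Games Conjecture. For every $\delta>0$, there are an integer $Q$ and a polynomial-time map from Boolean formulas to weighted systems of two-variable equations $x_i-x_j\equiv t\pmod Q$, of total weight 1, with the following property. If the formula is satisfiable, some assignment satisfies weight at least $1-\delta$. Otherwise, every assignment satisfies weight at most $\delta$.*

We turn the system of a formula $\varphi$ into a signed graph $H_\varphi$, by the label-extended construction known from multicut [21]. Its nodes are the pairs $(i,a)$, where $x_i$ occurs in the system and $a\in\mathbb Z_Q$. An equation $x_i-x_j\equiv t$ of weight $w$ gives the $Q$ positive edges $(i,a)(j,a-t)$, each of weight $w/Q$. Parallel edges are merged by adding their weights. Any two nodes of the same variable are joined by a negative edge. Call a clustering *proper* if it violates no negative edge.

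LEMMA 3.8. *If $\varphi$ is satisfiable, some proper clustering of $H_\varphi$ cuts positive weight at most $\delta$. Otherwise, every proper clustering leaves positive weight at most $2\delta$ uncut.*

PROOF. Given an assignment $x$, take one cluster $\{(i,x_i+a)\}_i$ for each $a\in\mathbb Z_Q$. These clusters cut only edges of unsatisfied equations.

Conversely, order the clusters of a proper clustering at random. Set $x_i=a$ if $(i,a)$ lies in the earliest cluster that contains a node of variable $i$. If an equation has $k$ uncut edges, they lie in $k$ distinct clusters, out of at most $2Q$ clusters that meet its two variables. The equation is therefore satisfied with probability at least $k/(2Q)$. So the expected satisfied weight is at least half of the uncut weight. □

THEOREM 3.9. *Assume the Unique Games Conjecture, and let $\alpha\ge1$ and $\varepsilon>0$. If a randomized polynomial-time rule has guarantee at most $1+\alpha/2-\varepsilon$ in the general setting with two colors, then NP = RP.*

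PROOF. By Theorem 3.2, we may assume that α < 2. Let $\delta=\varepsilon/14$. Given formulas $\varphi_0,\varphi_1$, let $H_i=H_{\varphi_i}$. Let $\pi_i(u)$ be half of the positive weight at node $u$ of $H_i$, so that $\pi_i$ is a probability distribution.

We build an instance on $V(H_0)\times V(H_1)$. Each row $V(H_0)\times\{v\}$ carries a copy of $H_0$ whose positive edges have color 0, with weights multiplied by $\pi_1(v)$. Each column $\{u\}\times V(H_1)$ carries a copy of $H_1$ whose positive edges have color 1, with weights multiplied by $\pi_0(u)$. Thus each color has total weight 1. Every negative edge has weight 1. Finally, we add a padding of total weight 3, made of edges of weight at most $\delta$.

Let $K_i$ be the kept weight of color $i$ outside the padding. The node $(u,v)$ meets weight $2\pi_0(u)\pi_1(v)$ in each color. Hence

$$K_i\le\sum_{\kappa(u,v)=i}\pi_0(u)\pi_1(v),\qquad\text{and so}\qquad K_0+K_1\le1 .$$

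Suppose that $\varphi_0$ is satisfiable and $\varphi_1$ is not. Clustering each row by Lemma 3.8 gives $\mathrm{OPT}_\chi\le1+\delta$. Any clustering of $G'$ either violates a negative edge, at cost $1\ge K_1$, or is proper on every column. Lemma 3.8 therefore gives $\mathrm{OPT}_1\ge K_1-2\delta$. By Lemma 3.1, the worst solver satisfies

$$\begin{aligned}
\mathrm{ALG}_\chi&\ge2-K_0+(\alpha-1)K_1-5\delta\\
&=2-\Big(1-\frac\alpha2\Big)(K_0+K_1)-\frac\alpha2(K_0-K_1)-5\delta\\
&\ge1+\frac\alpha2-\frac\alpha2(K_0-K_1)-5\delta .
\end{aligned}$$

On the other hand, the assumed guarantee gives $\mathbb E[\mathrm{ALG}_\chi]\le1+\alpha/2-\varepsilon+2\delta$. It follows that $\mathbb E[K_0-K_1]\ge\varepsilon-7\delta=\varepsilon/2$. Symmetrically, $\mathbb E[K_0-K_1]\le-\varepsilon/2$ if only $\varphi_1$ is satisfiable.

The value $K_0-K_1\in[-1,1]$ is computed from the coloring alone, without running any solver. So when exactly one of two formulas is satisfiable, $O(\varepsilon^{-2}\log n)$ runs of the rule identify it with error probability at most $1/(3n)$.

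Given a formula on $n$ variables, apply this test to the two restrictions of its first variable, and continue with the selected one. Verify the final assignment. A satisfiable formula remains satisfiable throughout with probability at least 2/3, and an unsatisfiable formula is never accepted. Hence SAT is in RP. □

COROLLARY 3.10. *Assume the Unique Games Conjecture and NP ≠ RP. In the general setting with at least two colors, the infimum of the guarantees of randomized polynomial-time rules equals α if and only if α ≥ 2. For two colors, it equals $\max\{\alpha,1+\alpha/2\}$.*

PROOF. Combine Theorems 2.5, 3.2 and 3.9. □

## 4. CONCLUSIONS

We determine how far the color-first reduction can be improved. On complete graphs, a tight analysis takes its guarantee from 3α + 2 to α + 2, repeated voting takes it arbitrarily close to α + 1, and no choice of colors takes it further. On general graphs, the same voting procedure is optimal among local rules, up to a factor of $1+\varepsilon$.

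Two questions remain open. First, for three or more colors and α < 2, our bounds place the optimal polynomial-time guarantee on general graphs between 1 + α/2 and (α + 4)/3, with the lower bound conditional as in Corollary 3.10. Second, the lower bound α + 1 uses the convention of [2] that dropped edges become negative. It would be interesting to find the optimal guarantee of a local rule that may also choose their signs.
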